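# A Short Proof of Optimality Tracking for Homotopy Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Homotopy methods reach a hard optimization problem through a chain of nearby problems, each warm-started from the previous one. Gargiani et al. (2020a) showed that, under local assumptions, such a method with Stochastic Gradient Descent (SGD) as its solver preserves a mean-square error of at most $r_\theta^2$ along the chain. In this work, we give a self-contained proof of their theorem, with the same constants, in about one page. Everything needed from convexity and smoothness comes from one elementary inequality evaluated at two points. The argument dispenses with an auxiliary result of the original proof that is false as stated, and it yields less restrictive conditions on the batch size and the homotopy step at no extra cost.

## 1 Introduction

A homotopy method deforms a solved source problem into a target problem and follows the minimizer as it moves. In deep learning, this gives a gradual version of fine-tuning. The main result of Gargiani et al. (2020a, Theorem 4.12) says how fast the deformation may proceed if $k$ steps of SGD per problem are to preserve a prescribed accuracy.

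The difficulty of that theorem lies in its locality. Smoothness and strong convexity are assumed only on a ball around each minimizer, and the iterates are never projected. One must therefore show that gradient steps stay in the ball. The textbook proof that a gradient step contracts applies smoothness *at the new iterate*, which presupposes that the new iterate is in the ball.

In this work, we evaluate the objective instead at $\theta^*+\alpha\nabla_\theta H(\theta,\lambda)$, where $H$ is the objective, $\theta^*$ its minimizer and $\alpha$ the step size. This point lies in the ball by the Lipschitz bound alone. Sections 2 and 3 cover earlier work and the setting. The contributions are the following.

1. We obtain both the worst-case and the mean-square bound for one SGD step from a single inequality (Section 4.2).
2. We deduce the full tracking theorem in two paragraphs, without using any result from the optimization literature (Section 4.3).
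3. We show that the same proof gives better constants and avoids a gap in the original argument (Section 4.3 and Appendix C).

## 2 Related Work

We know of no earlier proof of the theorem other than the original one. Our tools have precedents in three lines of work.

**Homotopy Methods with SGD.** The statement is due to Gargiani et al. (2020a). So are the plan of confining every realization before taking expectations and the constant in the mini-batch error bound. Their follow-up paper (Gargiani et al., 2020b) tracks function values under global smoothness and a Polyak–Łojasiewicz condition imposed in expectation along the iterates. It does not cover the local theorem considered here.

**Tracking Moving Minimizers.** Wilson et al. (2016) and Cutler et al. (2021) study SGD on drifting problems that are strongly convex on the whole feasible set, so the question of confinement does not arise. We handle the drift by the triangle inequality in $L^2$, as in Wilson et al. (2016, Section 3.1). The mean-square recursion for constant-step SGD is classical (e.g., Schmidt (2014)).

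**Smooth Convex Functions on Subsets.** Drori (2020) showed that a standard inequality for smooth convex functions can fail on a convex subset of $\mathbb R^d$. Co-coercivity of the gradient does survive on open convex sets, but it needs a longer proof (Pérez-Aros & Vilches, 2019; Wachsmuth & Wachsmuth, 2022), and we do not use it. Our test point comes from the proof of Nesterov (2004, Theorem 2.1.5), as localized by Drori (2020, Theorem 3.1), with the base point placed at the minimizer. Goujaud et al. (2022, Theorem 2.6) likewise combine convexity with a quadratic upper bound at the minimizer. What we add is the observation that this one comparison supplies all the geometry the tracking theorem requires.

## 3 Background

We consider the parametric problems

$$
\theta_i^*\in\arg\min_{\theta\in\mathbb R^d}H(\theta,\lambda_i),\qquad H(\theta,\lambda):=\frac1N\sum_{j=1}^N\ell_j(\theta,\lambda),\qquad i=0,\dots,\gamma, \tag{1}
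$$

where each $\ell_j$ is differentiable in $\theta$, $\lambda_i=i\,\Delta\lambda$ and $\Delta\lambda=1/\gamma$. Each SGD step draws a fresh random set $\mathcal M\subseteq\{1,\dots,N\}$ of $M\ge1$ distinct indices and uses the estimate

$$
g(\theta,\lambda):=\frac1M\sum_{j\in\mathcal M}\nabla_\theta\ell_j(\theta,\lambda).
$$

---

**Algorithm 1** Homotopy Method with SGD

1. Take a possibly random initial point $\theta_0$.
2. For $i=1,\dots,\gamma$ (*stage $i$*): start from $\theta_{i-1}$, perform $k$ steps $\theta\leftarrow\theta-\alpha g(\theta,\lambda_i)$, and call the result $\theta_i$.
3. Return $\theta_\gamma$.

---

## 4 Theoretical Analysis

We list the assumptions, state a bound for one step, and then state the tracking theorem.

### 4.1 Assumptions

The assumptions are those of Gargiani et al. (2020a, Section 4.1). Fix $B,C\ge0$ and $L,\mu,\nu,\delta>0$, and let $\mathcal B_{B,\theta_i^*}$ be the closed Euclidean ball of radius $B$ around $\theta_i^*$. The following hold for every $i$ and all $\theta,\tilde\theta\in\mathcal B_{B,\theta_i^*}$.

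**Assumption 4.1** (local $L$-smoothness).
$$\|\nabla_\theta H(\tilde\theta,\lambda_i)-\nabla_\theta H(\theta,\lambda_i)\|\le L\|\tilde\theta-\theta\|.$$

**Assumption 4.2** (local $\mu$-strong convexity).
$$H(\tilde\theta,\lambda_i)\ge H(\theta,\lambda_i)+\nabla_\theta H(\theta,\lambda_i)^T(\tilde\theta-\theta)+\tfrac\mu2\|\tilde\theta-\theta\|^2.$$

**Assumption 4.3** (bounded sample gradients). *For all $j$, $\|\nabla_\theta\ell_j(\theta,\lambda_i)\|\le\nu$.*

**Assumption 4.4** (bounded second moment). *Conditionally on the past, $g(\theta,\lambda_i)$ has mean $\nabla_\theta H(\theta,\lambda_i)$ and satisfies $\mathbb E\|g(\theta,\lambda_i)\|^2\le C^2$.*

**Assumption 4.5** (strong regularity). *For $i<\gamma$, $\|\theta_{i+1}^*-\theta_i^*\|\le\delta|\lambda_{i+1}-\lambda_i|$.*

### 4.2 Fundamental Theoretical Preliminaries

Throughout, $0<\alpha\le\min\{\frac1{2\mu},\frac1L\}$. We use a rate and a noise level for the worst case, and another such pair for the mean square:

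$$
\kappa:=\sqrt{1-\alpha\mu},\qquad \rho:=\frac{N-M}{N}\,\frac{2\alpha\nu}{1-\kappa},\qquad q:=1-2\alpha\mu,\qquad s:=\frac{\alpha C^2}{2\mu}.
$$

Both rates $\kappa$ and $q$ lie in $[0,1)$. One SGD step contracts the excess of the error over the corresponding noise level.

**Proposition 4.6.** *Under Assumptions 4.1–4.4, fix $i$ and $x$ with $\|x\|\le B$, and let $x^+:=x-\alpha g(\theta_i^*+x,\lambda_i)$. Then*

$$
\|x^+\|-\rho\le\kappa\,(\|x\|-\rho)\qquad\text{for every mini-batch,} \tag{2}
$$

$$
\mathbb E\|x^+\|^2-s\le q\,(\|x\|^2-s). \tag{3}
$$

*Proof.* Given in Appendix A. $\square$

### 4.3 Main Theoretical Contributions

**Theorem 4.7** (Gargiani et al., 2020a, Theorem 4.12). *Under Assumptions 4.1–4.5, run Algorithm 1 with $k\ge1$ and $0<\alpha\le\min\{\frac1{2\mu},\frac1L\}$. Let $M$ and $\epsilon$ satisfy*

$$
\frac{N-M}{N}\le\frac{(1-\kappa^k)(1-\kappa)B}{2\alpha\nu},\qquad 0\le\epsilon\le\frac{(1-\kappa^k)B-\rho}{\delta}. \tag{4}
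$$

*Let $\theta_0\in\mathcal B_{B-\delta\epsilon,\theta_0^*}$, let the radius $r_\theta\ge0$ satisfy $r_\theta^2\ge\alpha C^2/2\mu$, and set*

$$
\bar\epsilon:=-\frac{r_\theta}{\delta}+\frac1\delta\sqrt{\frac{r_\theta^2-\alpha C^2/2\mu}{(1-2\alpha\mu)^k}}, \tag{5}
$$

*with $\bar\epsilon:=+\infty$ when $2\alpha\mu=1$. If $\Delta\lambda\le\min\{\bar\epsilon,\epsilon\}$, then for every $i<\gamma$,*

$$
\mathbb E\|\theta_i-\theta_i^*\|^2\le r_\theta^2\quad\Longrightarrow\quad\mathbb E\|\theta_{i+1}-\theta_{i+1}^*\|^2\le r_\theta^2 .
$$

*Proof.* Given in Appendix B. $\square$

By induction, an $r_\theta$-optimal solution in expectation is carried from the source problem to the target problem.

**Remark 4.8.** The original statement inherits $\epsilon$ from Proposition 4.11 of that paper. We have written its condition out in (4), and Appendix C.2 shows that it cannot be omitted. The proof also covers unequal increments, provided that those up to stage $i+1$ are at most $\epsilon$ and the last of them is at most $\bar\epsilon$.

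**Remark 4.9** (better constants). Inequality (7) in Appendix A gives the smaller rate

$$\hat\kappa=\sqrt{\frac{1-\alpha\mu}{1+\alpha\mu}}.$$

Proposition 4.6 and Theorem 4.7 therefore hold, with identical proofs, when $\hat\kappa$ replaces $\kappa$ everywhere, including in $\rho$. This relaxes both conditions in (4). For fixed $k$ and $\alpha\mu\to0$, the upper bound on $(N-M)/N$ improves by a factor tending to $4$.

The following table compares the two proofs. References in the middle column are to Gargiani et al. (2020a).

| Task | Original proof | This proof |
|---|---|---|
| Bound the gradient by the objective gap | Corollary 4.2.1, imported | Not needed |
| Contraction of a gradient step | Separate analysis of gradient descent (D.1) | Put $z=\alpha v$ in (6) |
| Mini-batch error | Split and reweight two sums (D.2) | One sum over the omitted samples |
| Confinement | Two arguments with separate batch conditions (D.2, E.1) | One induction from (2) |
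| Mean-square step | Separate use of strong convexity (D.3) | Put $z=0$ in (6) |
| Admissible increment | Solve a quadratic inequality (E.2) | Triangle inequality in $L^2$ |

The main saving is in the first two rows. Corollary 4.2.1 claims that local smoothness implies

$$\|\nabla_\theta H(\theta,\lambda_i)\|^2\le2L\,\big(H(\theta,\lambda_i)-H(\theta_i^*,\lambda_i)\big)$$

on the ball. This implication is false (Appendix C.1). The inequality does hold once local convexity is added, but its usual proof needs the gradient step to stay in the ball, and that is what the corollary is used to establish. The original route thus needs a further argument, whereas the present one never uses the inequality.

## 5 Conclusions

We have proved the tracking theorem for homotopy methods with SGD under its original assumptions and with its original constants. The proof compares a lower and an upper quadratic bound at two points that are known in advance to lie in the local region. This makes the local analysis as short as a global one, and it also improves the admissible parameters.

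## References

J. Cutler, D. Drusvyatskiy, and Z. Harchaoui. Stochastic optimization under distributional drift. arXiv:2108.07356, 2021.

Y. Drori. On the properties of convex functions over open sets. *Journal of Convex Analysis*, 27(4):1303–1314, 2020. Numbering as in arXiv:1812.02419.

M. Gargiani, A. Zanelli, Q. Tran-Dinh, M. Diehl, and F. Hutter. Transferring optimality across data distributions via homotopy methods. In *ICLR*, 2020a.

M. Gargiani, A. Zanelli, Q. Tran-Dinh, M. Diehl, and F. Hutter. Convergence analysis of Homotopy-SGD for non-convex optimization. arXiv:2011.10298, 2020b.

B. Goujaud, A. Taylor, and A. Dieuleveut. Optimal first-order methods for convex functions with a quadratic upper bound. arXiv:2205.15033, 2022.

Y. Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.

P. Pérez-Aros and E. Vilches. An enhanced Baillon–Haddad theorem for convex functions on convex sets. arXiv:1904.04885, 2019.

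M. Schmidt. Convergence rate of stochastic gradient with constant step size. Technical note, University of British Columbia, 2014.

D. Wachsmuth and G. Wachsmuth. A simple proof of the Baillon–Haddad theorem on open subsets of Hilbert spaces. arXiv:2204.00282, 2022.

C. Wilson, V. Veeravalli, and A. Nedić. Adaptive sequential stochastic optimization. arXiv:1610.01970, 2016.

## A Proof of Proposition 4.6

Write $f(z):=H(\theta_i^*+z,\lambda_i)-H(\theta_i^*,\lambda_i)$, $v:=\nabla f(x)$ and $g:=g(\theta_i^*+x,\lambda_i)$. Then $f(0)=0$ and $\nabla f(0)=0$. Since $\alpha L\le1$, Assumption 4.1 gives $\|\alpha\nabla f(z)\|\le\|z\|$ whenever $\|z\|\le B$. For all such $z$,

$$
\frac\mu2\|x\|^2+v^T(z-x)+\frac\mu2\|z-x\|^2\;\le\;f(z)\;\le\;\frac{\|z\|^2}{2\alpha}. \tag{6}
$$

The left inequality is Assumption 4.2, applied from $0$ to $x$ and then from $x$ to $z$. The right one follows by integrating the gradient bound along the segment from $0$ to $z$.

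**Take $z=0$.** This gives $v^Tx\ge\mu\|x\|^2$. By Assumption 4.4,

$$
\mathbb E\|x^+\|^2=\|x\|^2-2\alpha v^Tx+\alpha^2\,\mathbb E\|g\|^2\le q\|x\|^2+\alpha^2C^2,
$$

which is (3) because $\alpha^2C^2=(1-q)s$.

**Take $z=\alpha v$.** This is allowed because $\|\alpha v\|\le\|x\|\le B$. Multiplying (6) by $2\alpha$ and using $2z^T(z-x)-\|z\|^2=\|z-x\|^2-\|x\|^2$ gives

$$
(1+\alpha\mu)\,\|x-\alpha v\|^2\le(1-\alpha\mu)\,\|x\|^2. \tag{7}
$$

In particular, $\|x-\alpha v\|\le\kappa\|x\|$. Moreover,

$$N(v-g)=\sum_{j\notin\mathcal M}\big(\nabla_\theta\ell_j(\theta_i^*+x,\lambda_i)-g\big),$$

and each of these $N-M$ terms has norm at most $2\nu$ by Assumption 4.3. Hence $\alpha\|v-g\|\le(1-\kappa)\rho$, and the triangle inequality gives $\|x^+\|\le\kappa\|x\|+(1-\kappa)\rho$. This is (2). $\square$

## B Proof of Theorem 4.7

Let $x_0,\dots,x_k$ be the iterates of stage $i+1$ minus $\theta_{i+1}^*$, so that $x_0=\theta_i-\theta_{i+1}^*$ and $x_k=\theta_{i+1}-\theta_{i+1}^*$. By Assumption 4.5,

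$$
\|x_0\|\le\|\theta_i-\theta_i^*\|+\delta\Delta\lambda. \tag{8}
$$

**Every realization.** Condition (4) gives $\rho+\kappa^kB\le B-\delta\epsilon$, and in particular $\rho\le B$. Suppose $\|\theta_i-\theta_i^*\|\le B-\delta\epsilon$, as holds for $i=0$. Then $\|x_0\|\le B$ by (8). If $\|x_t\|\le B$, then (2) applies and gives $\|x_{t+1}\|\le\kappa B+(1-\kappa)\rho\le B$. So (2) applies at all $k$ steps, and

$$
\|\theta_{i+1}-\theta_{i+1}^*\|=\|x_k\|\le\rho+\kappa^kB\le B-\delta\epsilon .
$$

By induction on $i$, every iterate of every stage lies in the ball of that stage.

**Expectation.** We may therefore apply (3) at each step, conditionally on the past. If $\mathbb E\|\theta_i-\theta_i^*\|^2\le r_\theta^2$, then

$$
\mathbb E\|\theta_{i+1}-\theta_{i+1}^*\|^2\;\le\;s+q^k\,\mathbb E\|x_0\|^2\;\le\;s+q^k(r_\theta+\delta\Delta\lambda)^2\;\le\;r_\theta^2 .
$$

The first inequality is (3) iterated $k$ times. The second is (8) with the triangle inequality in $L^2$. The third is the hypothesis $\Delta\lambda\le\bar\epsilon$ rewritten using (5), or the hypothesis $s\le r_\theta^2$ when $q=0$. $\square$

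## C Additional Examples

These examples support the comments in Section 4.3 and play no part in the proof.

### C.1 Local Smoothness Does Not Bound the Gradient by the Objective Gap

Let $H(\theta)=\theta^2-0.9\,\theta^4$ for $|\theta|\le1$, and $H(\theta)=0.1\,e^{-16(|\theta|-1)}$ otherwise. This function is continuously differentiable, and its unique global minimizer is $0$. On $[-1,1]$ we have $|H''|\le8.8$, so Assumption 4.1 holds with $B=1$ and $L=9$. However,

$$H'(1)^2=2.56>1.8=2L\,(H(1)-H(0)).$$

### C.2 The Condition on $\epsilon$ Cannot Be Omitted

Take $d=N=M=k=1$ and $H(\theta,\lambda)=h(\theta-2\lambda)$, where

$$h(x)=\tfrac12x^2+\tfrac{39}2\max\{|x|-1,0\}^2.$$

The assumptions hold with $B=L=\mu=\nu=C=1$ and $\delta=2$. Choose $\alpha=\frac14$, $\gamma=2$, $\theta_0=0$, $r_\theta=3$ and $\epsilon=B/\delta=\frac12$. Then $\bar\epsilon=\frac12(\sqrt{17.75}-3)>\frac12$, so every hypothesis of Theorem 4.7 holds except the upper bound on $\epsilon$ in (4).

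The iterates are $\theta_1=\frac14$ and $\theta_2=8$, while $\theta_1^*=1$ and $\theta_2^*=2$. Thus $|\theta_1-\theta_1^*|\le r_\theta$, but $|\theta_2-\theta_2^*|=6>r_\theta$.
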